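\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathtools,geometry,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathbb A_T}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Rb}{\bar R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{Liquidation spirals under gradual disposal in DeFi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cao and \v{S}i\v{s}ka showed that an exchange which takes over an exogenous flow of liquidated positions should dispose of a fixed fraction of its inventory per unit time. We ask what happens when these trades can cause further liquidations. In our model traders arrive as a Poisson process, stay for exponential times, and are liquidated when the mid price moves a fixed distance against them. Price impact is linear.
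We find a closed-form reproduction number for each disposal speed. If it is below one at all speeds, the reward of the fixed-fraction rule has an explicit finite limit as risk aversion vanishes. If it is above one at speed zero, then in the same limit the rule locks into a self-sustaining spiral and its reward tends to $-\infty$. A cap on the speed can make the inventory grow linearly for ever.
We then give a rule which reads the traders' liquidation prices. For all values of the market parameters it minimises the sum of temporary impact cost and inventory penalty among position-reducing strategies, to leading order as risk aversion vanishes.
\end{abstract}

\keywords{Ergodic control, Optimal execution, Decentralised finance, Liquidation cascades}
\maketitle

\section{Introduction}

A derivatives exchange which takes over the position of a distressed trader has to get rid of it. Selling at once moves the price and may push other traders below their margin requirement. This is one of the reasons given by Cao and \v{S}i\v{s}ka~\cite{CS} for disposing of such positions gradually. They formulate an ergodic control problem and prove that the optimal selling speed at inventory $Q_t$ is
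\begin{equation}\label{linear}
\nu^{\rm lin}_t=\kappa Q_t\,,\qquad \kappa=\sqrt{\phi/k}\,,
\end{equation}
where $\phi$ is the risk aversion and $k$ the temporary price impact.

In that model liquidations arrive independently of the price, so no strategy can cause a cascade. Once they depend on the price, a loop appears. The exchange sells, the price falls, more long traders are liquidated, and their positions go back into the inventory which the exchange is trying to sell. We therefore ask the following.

{\em Does gradual disposal prevent the cascades it is meant to prevent, and if not, how should the exchange trade?}

We answer in four steps.
\begin{enumerate}[i)]
\item We compute the net volume $\Rb(u)$ which returns to the exchange for each unit sold at constant speed $u$.
\item We show that $\Rb=1$ is the threshold for self-sustaining spirals, both for~\eqref{linear} with small $\phi$ and for its capped version with any $\phi$.
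\item We construct rules which trade only when few positions are close to liquidation. Their reward stays bounded as $\phi\to0$, however large $\Rb$ is.
\item We prove a matching asymptotic lower bound on the cost of position-reducing strategies.
\end{enumerate}

\subsection{Existing literature}
The closest work is~\cite{CS}, from which we take the price dynamics, of Almgren--Chriss type~\cite{AC}, and the reward. Nutz, Webster and Zhao~\cite{NWZ} solve the unwinding problem for autocorrelated flows with transient impact. In both papers the incoming flow is unaffected by the control. In Fu, Horst and Xia~\cite{FHX} trades do excite further orders, but these act on the price and do not enter the trader's inventory.

Feedback from forced sales to prices is well studied, see Thurner, Farmer and Geanakoplos~\cite{TFG} and Cont and Wagalath~\cite{CW}. Hambly, Ledger and S{\o}jmark~\cite{HLS} analyse feedback through hitting times, and Bainier et al.~\cite{BFFF} obtain an instability threshold for stop-loss cascades. These models have no agent who stores the liquidated positions and optimises their release. The spirals of Warmuz, Chaudhary and Pinna~\cite{WCP} concern a single borrower and are caused by the liquidation bonus.

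The idea of a branching ratio, equal to price impact times the density of liquidation levels, is not ours. Garcia Seuma~\cite{GS} measures such a ratio on one venue during the October 2025 cascade, finds it well below one, and points to the map of liquidation levels as the state variable to study next. Our process $R_t$ below is a forward-looking version of this ratio. We make no claim that any existing venue is above the threshold.

The proofs use classical regeneration and Lyapunov arguments~\cite{Asm,MT}. The lower bound is similar in spirit to those of Cai, Rosenbaum and Tankov~\cite{CRT} for tracking an exogenous target.

\subsection{Ergodic formulation with price-triggered liquidations}
Long and short traders each arrive at rate $\mu$. Trader $i$ arrives at time $t_i$ with sign $\iota_i=\pm1$ (long or short) and size $\zeta_i>0$, and plans to leave after an exponential time $e_i$ of rate $\delta$. The sizes are i.i.d.\ with mean $\eta$, second moment $\eta_2$ and some finite exponential moment. There are no traders at time $0$. If the exchange sells at speed $\nu_t$, the mid price and the distance of trader $i$ to liquidation are
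\[
\mathrm dS_t=-b\nu_t\dd t+\sigma\dd W_t\,,\qquad D^i_t=a+\iota_i(S_t-S_{t_i})\,.
\]
Let $\ell_i$ be the first zero of $D^i$ after $t_i$. The position is \emph{open} on $[t_i,\ell_i\wedge(t_i+e_i))$. If $\ell_i<t_i+e_i$, it is liquidated at time $\ell_i$: the exchange takes it over at the mid price and receives collateral $rS_0\zeta_i$. With $\mathcal L_t$ the set of traders liquidated by time $t$, the inventory and the liquidated volume are
\[
Q_t=Q_0-\int_0^t\nu_s\dd s+\sum_{i\in\mathcal L_t}\iota_i\zeta_i\,,\qquad L_t=\sum_{i\in\mathcal L_t}\zeta_i\,.
\]
The parameters $a,b,k,r,S_0,\delta,\mu,\sigma,\phi$ are positive and $Q_0$ is deterministic. The reward is the reduced reward of~\cite{CS}, with the actual liquidated volume in the collateral term:
\[
J(\nu)=\liminf_{T\to\infty}\frac1T\E\Big[rS_0L_T-\int_0^T\big(b\nu_tQ_t+k\nu_t^2+\phi Q_t^2\big)\dd t\Big].
\]
We will track the permanent impact term and the \emph{execution cost} separately:
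\[
\cP(\nu)=\limsup_{T\to\infty}\frac1T\E\int_0^T\nu_tQ_t\dd t\,,\qquad
\cC(\nu)=\limsup_{T\to\infty}\frac1T\E\int_0^T(k\nu_t^2+\phi Q_t^2)\dd t\,.
\]
For comparison, suppose liquidations are Poisson with intensity $\lambda$ on each side, and let $s^2$ be the variance of the net flow per unit time. The optimal reward in~\cite{CS} can then be written as
\begin{equation}\label{CSgamma}
\gamma=2r\lambda\eta S_0-\tfrac12bs^2-s^2\sqrt{k\phi}\,.
\end{equation}
Here $\cP=s^2/2$, and $\cC=s^2\sqrt{k\phi}$ vanishes as $\phi\to0$.

\subsection{Our contribution}
To our knowledge these are the first stability thresholds and optimality results for unwinding a flow which is triggered by the unwinding price itself. They show that~\eqref{CSgamma} can be wrong by an unbounded amount, and that trading more slowly can be the cause. They also show that the order $\sqrt\phi$ of the execution cost can always be recovered, and they identify the best constant.

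\section{Results}

The Brownian motion, the arrival process, the signs, the sizes and the $e_i$ are independent. The filtration is generated by $W$, by the arrivals with their signs and sizes, and by the processes $\one_{\{t_i+e_i\le t\}}$. A control is admissible if it is progressively measurable and $\E\int_0^T\nu_t^2\dd t<\infty$ for all $T$. It is a \emph{disposal strategy} if it is also position-reducing, that is $\nu_tQ_t\ge0$. Limits as $\phi\to0$ are taken with all other model parameters fixed.

\subsection{The reproduction number}
Put
\[
\theta=\frac{\sqrt{2\delta}}{\sigma}\,,\qquad h=a\theta\,,\qquad\lambda=\mu e^{-h}\,,\qquad
R_t=b\theta\sum_{i\text{ open at }t}\zeta_ie^{-\theta D^i_t}\,.
\]
If the exchange never trades, a position at distance $D$ is eventually liquidated with probability $e^{-\theta D}$, and liquidations occur at long-run rate $\lambda$ on each side. A sale makes the liquidation of longs more likely and that of shorts less likely. To first order, $R_t$ is the resulting increase in expected net inflow per unit sold.

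Let $R^u$ be the process $R$ under the constant control $\nu\equiv u$. Let $R_\infty$ be a random variable with the long-run occupation law of $R^0$. This law exists by regeneration, and it has an atom at $0$.

\begin{prop}\label{prop:R}
The mean reproduction number $\Rb(u)=\lim_{T\to\infty}\frac1T\E\int_0^TR^u_t\dd t$ is
\begin{equation}\label{Rbar}
\Rb(u)=\beta\,\frac{\sinh x}{x}\,e^{-\sqrt{x^2+h^2}}\,,\qquad x=\frac{abu}{\sigma^2}\,,\quad\beta=\frac{2ab\mu\eta}{\sigma^2}\,.
\end{equation}
In particular $\Rb(0)=\E R_\infty=2ab\lambda\eta/\sigma^2$. Under $\nu\equiv u$ the net inflow per unit time is $u\Rb(u)$.

If $h\le3$, then $\Rb$ is strictly decreasing on $[0,\infty)$. If $h>3$, it is first strictly increasing and then strictly decreasing. In both cases it tends to $0$.
\end{prop}

The long-run variance of the net inflow per unit time under $\nu\equiv0$ turns out to be
\begin{equation}\label{s2}
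s^2=2\lambda\eta_2+\frac{2\mu^2\eta^2}{\delta}\int_0^\infty\big(e^{-|y-h|}-e^{-y-h}\big)e^{-y-h}
\bigg[e^{(2-\sqrt2)(y\wedge h)}-\frac{\cosh\frac{y-h}{\sqrt2}}{\cosh\frac{y+h}{\sqrt2}}\bigg]\dd y\,.
\end{equation}
The first term is the Poisson variance. The second is positive and arises because all traders face the same price. From now on $s^2$ denotes~\eqref{s2}.

\subsection{Spirals under the fixed-fraction rule}

\begin{theorem}\label{thm:linear}
Let the exchange use~\eqref{linear}, and let $\phi\to0$.
\begin{enumerate}[i)]
\item If $\max_u\Rb(u)<1$, then
\[
J(\nu^{\rm lin})\to2r\lambda\eta S_0-\frac{bs^2}{2(1-\Rb(0))}\,,\qquad
\cC(\nu^{\rm lin})\sim\frac{s^2\sqrt{k\phi}}{1-\Rb(0)}\,.
\]
\item If $\Rb(0)>1$, let $u_*$ be the unique positive solution of $\Rb(u_*)=1$. For every $Q_0$,
\[
\limsup_{T\to\infty}\frac1T\E\int_0^T\big(|\nu^{\rm lin}_t|-u_*\big)^2\dd t\to0\,.
\]
Consequently $\cC(\nu^{\rm lin})\to2ku_*^2$ and $J(\nu^{\rm lin})\sim-bu_*^2\sqrt{k/\phi}$.
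\item Let $0<u_1<u_0$, $Q_0=u_0/\kappa$ and $\Theta=\inf\{t:\kappa Q_t\le u_1\}$. If $\Rb<1$ on $[u_1,\infty)$, then $\E\Theta=O(1/\kappa)$. If $\Rb>1$ at some point of $(u_1,u_0)$, then $\Prob(\Theta\le e^{c/\kappa})\le e^{-c/\kappa}$ for some $c>0$ and all small $\kappa$.
\end{enumerate}
\end{theorem}

In case ii), lowering the fraction $\kappa$ does not slow the exchange down. Its inventory grows until it again trades at speed $u_*$, and it then pays permanent impact on a position of size $u_*/\kappa$. Part iii) also covers the case $\Rb(0)<1<\max\Rb$, which can occur only if $h>3$. A large enough initial position then starts a spiral which lasts for an exponentially long time.

A natural precaution is to cap the speed. The next result involves no limit in $\phi$.

\begin{theorem}\label{thm:cap}
Let $\kappa,v>0$ and $\nu_t=(-v)\vee(\kappa Q_t)\wedge v$. If $\Rb(v)<1$, then $J(\nu)$ is finite. If $\Rb(v)>1$, then $J(\nu)=-\infty$ and, almost surely, for a random sign $\iota$,
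\[
Q_t/t\to\iota\,v\big(\Rb(v)-1\big)\,,\qquad S_t/t\to-\iota\,bv\,.
\]
\end{theorem}

Thus if $\Rb(0)>1$, every cap below $u_*$ is unstable and every cap above it is stable. If $\Rb(0)<1<\max\Rb$, low and high caps are stable, while an interval of intermediate caps is not.

\subsection{Asymptotically optimal disposal}
For $\rho\in(0,1]$ and $j=1,2$ let $\chi_j(\rho)=\E[(\rho-R_\infty)_+^j]>0$. Define the \emph{threshold rule}
\begin{equation}\label{threshold}
\nu^\rho_t=\sqrt{\frac{\phi}{k\,\chi_2(\rho)}}\;(\rho-R_t)_+\,Q_t\,.
\end{equation}

\begin{theorem}\label{thm:opt}
Fix $\rho\in(0,1]$, write $\chi_j=\chi_j(\rho)$, and let $\phi\to0$.
\begin{enumerate}[i)]
\item The threshold rule satisfies
\[
\cP(\nu^\rho)\to p_\rho:=\frac{s^2}{2}\,\frac{\chi_1}{(1-\rho)\chi_1+\chi_2}\,,\qquad
\frac{\cC(\nu^\rho)}{\sqrt{k\phi}}\to\frac{s^2\sqrt{\chi_2}}{(1-\rho)\chi_1+\chi_2}\,,
\]
and $J(\nu^\rho)\to2r\lambda\eta S_0-bp_\rho$.
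\item Every family of disposal strategies $\nu=\nu(\phi)$ with $\cC(\nu)=O(\sqrt\phi)$ satisfies
\begin{equation}\label{frontier}
\liminf_{\phi\to0}\bigg[(1-\rho)\cP(\nu)+\frac{\sqrt{\chi_2}}{2}\,\frac{\cC(\nu)}{\sqrt{k\phi}}\bigg]\ge\frac{s^2}{2}
\end{equation}
and $\limsup_{\phi\to0}J(\nu)\le2r\lambda\eta S_0-\frac12bs^2$.
\end{enumerate}
\end{theorem}

The limits in i) give equality in~\eqref{frontier}. Within this class, no family can therefore improve on a threshold rule in both limiting costs. Since $\chi_2\le\rho\chi_1$, we have $s^2/2\le p_\rho\le s^2/(2(1-\rho))$ for $\rho<1$. Letting $\rho\to0$ shows that the bound on $J$ is sharp as well. Taking $\rho=1$ gives the following.

\begin{corollary}\label{cor}
For all values of the market parameters, as $\phi\to0$,
\[
\inf\big\{\cC(\nu):\nu\text{ a disposal strategy}\big\}\sim s^2\sqrt{\frac{k\phi}{\E[(1-R_\infty)_+^2]}}\,,
\]
and the threshold rule with $\rho=1$ attains this asymptotic value.
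\end{corollary}

By Jensen's inequality, this is strictly smaller than the cost of~\eqref{linear} even in the stable case of Theorem~\ref{thm:linear}~i). Formally setting $R\equiv0$ turns~\eqref{threshold} into~\eqref{linear} and recovers the terms of~\eqref{CSgamma}.

\section{Parameter calibration}

The distance $a$ is set by the margin rules, while $\mu$, $\delta$ and the size distribution can be read from the record of opened and closed positions. The impact parameters can be estimated as in~\cite{CS}. In a period when the exchange trades little, $e^{-h}$ is approximately the fraction of positions which end in liquidation. Computing $R_t$ requires the size and liquidation price of each open position, which the exchange knows. The constant $\chi_2(\rho)$ is a time average in the model without trading.

The condition $h>3$ says that fewer than $e^{-3}\approx5\%$ of positions are liquidated in quiet periods. In this case $\Rb(0)$ can be a poor guide to stability. Evaluating~\eqref{Rbar} at $x=h^2/2$ gives
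\[
\max_u\Rb(u)\ge(1-e^{-h^2})\,\frac{e^{h-1}}{h^2}\,\Rb(0)\,.
\]
For example, $h=6$ and $\beta=120$ give $\Rb(0)\approx0.30$ and $\max\Rb\approx1.26$. The unstable caps then lie approximately between $0.13\mu\eta$ and $0.62\mu\eta$.

\section{Conclusion}

When liquidations are triggered by the price which the exchange itself moves, gradual disposal need not prevent cascades. The function~\eqref{Rbar} identifies the speeds at which selling sustains itself. For small risk aversion, the exchange avoids the problem by pausing while $R_t$ is large.

We have not computed $\sup J$ over all strategies. These include fast strategies which may provoke liquidations to collect collateral. Nor have we determined the long-run reward of~\eqref{linear} when $\Rb(0)\le1\le\max\Rb$. Our limits come without rates, and the constant in Corollary~\ref{cor} is large if $R_\infty$ is rarely below one.

\section{Proofs}

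The constants $c,C>0$ may change from line to line. They do not depend on $T$ or on the inventory. Except in the proof of Theorem~\ref{thm:cap}, we take $\kappa\le1$ and they do not depend on $\kappa$.

Our feedback rules are well posed. Between arrivals, exits and liquidations, the pair $(Q,S-\sigma W)$ solves an ordinary differential equation with locally Lipschitz coefficients, and $|Q|$ does not increase.

\subsection{Regeneration}
The process $N_t=\#\{i:t_i\le t<t_i+e_i\}$ is an $M/M/\infty$ queue which does not depend on the control. Let $T_0=0$ and let $T_1<T_2<\dots$ be the times at which it returns to $0$. No position is open at $T_n$. The arrivals, their marks and the Brownian increments in the \emph{cycle} $(T_n,T_{n+1}]$ are independent of $\mathcal F_{T_n}$, and their law does not depend on $n$.

For a generic cycle, with time counted from its start, we use the following notation. Its length is $\tau$, and $m=\E\tau$. The initial inventory is $q$, the net and gross liquidated volumes are $Z$ and $L$, and
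\[
\Delta=Z-\int_0^\tau\nu_t\dd t\,,\qquad\Xi=1+\tau+\sum_{t_i<\tau}\zeta_i\,.
\]
Thus the cycle ends with inventory $q+\Delta$. A subscript $n$ refers to the $n$th cycle and a superscript $u$ to the control $\nu\equiv u$. We have $|Z|\le L\le\Xi$ and $R_t\le C\Xi$.

The jump chain of $N$ moves up from $j$ with probability $2\mu/(2\mu+\delta j)\to0$. Hence the number of jumps in a cycle has a geometrically decaying tail. The holding times have rate at least $2\mu$ and the sizes are independent of $N$, so $\Xi$ has a finite exponential moment.

For a quantity $Y_n$ attached to the $n$th cycle put
\[
\A[Y]=\frac1T\E\sum_{n\ge0}\one_{\{T_n\le T\}}Y_n\,.
\]
We use three facts.
\begin{enumerate}[(a)]
\item $Y_n$ may be replaced by $\E[Y_n|\mathcal F_{T_n}]$, and $\A[1]\to1/m$ by the renewal theorem.
\item The last cycle in the sum contributes at most $(\A[Y^2]/T)^{1/2}$. If $Y$ is a nonnegative amount accrued over the cycle and $\A[Y^2]$ is bounded in $T$, then $\A[Y]$ differs from the corresponding time average over $[0,T]$ by $O(T^{-1/2})$.
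\item If $q^T$ is the inventory at the end of the last cycle, the sum telescopes:
\[
\A[\Psi(q+\Delta)-\Psi(q)]=\big(\E\Psi(q^T)-\Psi(Q_0)\big)/T\,.
\]
\end{enumerate}

\begin{lemma}\label{lem:cont}
For each $u$ there are random variables $\omega_u(d)\le C\Xi^2$, $d\ge0$, which depend only on the noise of the cycle, are nondecreasing in $d$, and tend to $0$ almost surely as $d\downarrow0$, such that for every control
\[
|Z-Z^u|+|L-L^u|+\int_0^\tau|R_t-R^u_t|\dd t\le\omega_u\Big(\int_0^\tau|\nu_t-u|\dd t\Big).
\]
\end{lemma}

\begin{proof}
If $\int_0^\tau|\nu_t-u|\dd t\le d$, then $|D^i-D^{i,u}|\le bd$ during the cycle. Let $\ell_i^-$ and $\ell_i^+$ be the first times at which $D^{i,u}\le bd$ and $D^{i,u}\le-bd$. Both $\ell_i\wedge\tau$ and $\ell_i^u\wedge\tau$ lie in $[\ell_i^-\wedge\tau,\ell_i^+\wedge\tau]$. We may therefore take
\[
\omega_u(d)=C\sum_{t_i<\tau}\zeta_i\Big(\one_{\{\ell_i^-\le t_i+e_i\le\ell_i^+\}}+\ell_i^+\wedge\tau-\ell_i^-\wedge\tau+\tau(d\wedge1)\Big).
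\]
Brownian motion with drift crosses a level as soon as it hits it, so $\ell_i^\pm\to\ell_i^u$ as $d\downarrow0$. Moreover $\ell_i^u\ne t_i+e_i$ almost surely.
\end{proof}

\begin{lemma}\label{lem:identity}
For every admissible control with $\E\int_0^\tau R_t|\nu_t|\dd t<\infty$,
\begin{equation}\label{identity}
\E Z=\E\int_0^\tau R_t\nu_t\dd t\,,\qquad\text{that is,}\qquad\E\Delta=-\E\int_0^\tau(1-R_t)\nu_t\dd t\,.
\end{equation}
The same holds for the $n$th cycle conditionally on $\mathcal F_{T_n}$. Moreover $\E[(Z^0)^2]=ms^2$.
\end{lemma}

\begin{proof}
Let $Y^i_t=e^{-\theta D^i_t}$ while position $i$ is open. Set $Y^i=1$ after a liquidation and $Y^i=0$ after a voluntary exit. Then $Y^i$ does not jump at a liquidation. Since $\theta^2\sigma^2/2=\delta$, It\^o's formula gives, while $i$ is open,
\[
\mathrm dY^i_t=b\theta\iota_iY^i_t\nu_t\dd t-\theta\sigma\iota_iY^i_t\dd W_t-Y^i_{t-}\big(\mathrm d\one_{\{t_i+e_i\le t\}}-\delta\dd t\big).
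\]
An arrival adds the centred amount $\iota_i\zeta_ie^{-h}$ to $\sum_{t_i\le t}\iota_i\zeta_iY^i_t$. So this sum equals $\int_0^tR_s\nu_s\dd s+M_t$, where $M$ is a local martingale with $\langle M\rangle_\tau\le C\Xi^3$. At time $\tau$ the sum equals $Z$. This proves~\eqref{identity}.

Now let $\nu\equiv0$. Then $\E[(Z^0)^2]/m$ is the long-run rate of the quadratic variation of $M$. Each $Y^i$ is a martingale which starts at $e^{-h}$ and ends in $\{0,1\}$. Including its arrival jump, trader $i$ alone contributes $\E[\zeta_i^2(Y^i_\infty)^2]=\eta_2e^{-h}$. This gives the rate $2\lambda\eta_2$. The cross terms come only from $W$ and contribute $2\delta\Gamma$, where $\Gamma$ is the long-run mean of $\sum_{i\ne j\text{ open}}\zeta_i\zeta_jY^iY^j$.

To compute $\Gamma$, measure distance in units of $1/\theta$ and time in units of $1/\delta$. A distance then starts at $h$, has generator $\partial_y^2$, and is killed at $0$ and at rate $1$. Its Green function is $G(y)=\frac12(e^{-|y-h|}-e^{-y-h})$. Suppose that $i$ is at distance $y$ when $j$ arrives, and consider the expected integral of $Y^iY^j$ while both are open.

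If they are on the same side, it equals $e^{-|y-h|}f(y\wedge h)$, where $f$ is the bounded solution of $f''-2f=-e^{-2z}$ with $f(0)=0$. Thus $f(z)=\frac12(e^{-\sqrt2z}-e^{-2z})$, and the integral is
\[
F_1(y)=\tfrac12e^{-y-h}\big(e^{(2-\sqrt2)(y\wedge h)}-1\big).
\]
If they are on opposite sides, then $Y^iY^j=e^{-y-h}$ is constant. Solving $f''-2f=-1$ on $(0,y+h)$ with zero boundary values gives
\[
F_2(y)=\tfrac12e^{-y-h}\Big(1-\cosh\tfrac{y-h}{\sqrt2}\Big/\cosh\tfrac{y+h}{\sqrt2}\Big).
\]
There are two orders of the pair and two sides for the older trader. The Campbell--Mecke formula therefore gives $\Gamma=4(\mu\eta/\delta)^2\int_0^\infty G\,(F_1+F_2)\dd y$, and~\eqref{s2} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:R}}
\begin{proof}
Let $\nu\equiv u$. By the Laplace transform of the hitting time of Brownian motion with drift, a trader of sign $\pm1$ is liquidated with probability $\exp(\pm x-\sqrt{x^2+h^2})$. The renewal reward theorem gives
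\[
\E Z^u=2m\mu\eta\,e^{-\sqrt{x^2+h^2}}\sinh x\,,\qquad\E L^0=2m\lambda\eta\,,\qquad\E\int_0^\tau R^u_t\dd t=m\Rb(u)\,.
\]
By~\eqref{identity}, $\E Z^u=mu\Rb(u)$. This proves~\eqref{Rbar} for $u\neq0$, and Lemma~\ref{lem:cont} extends it to $u=0$.

For $x>0$ put $w=x/(\coth x-1/x)$ and $p=w^2-x^2$. The derivative of $\log\Rb$ with respect to $x$ is $x/w-x/\sqrt{x^2+h^2}$, which has the sign of $h^2-p$. We have $p=9+x^2/5+O(x^4)$ near $0$, and $p\to\infty$ at infinity. So it suffices to show that $p'>0$. Differentiation gives
\[
xw'=3w-p\,,\qquad\tfrac12xp'=2w^2-(w-1)p\,.
\]
Suppose that $p'$ has a first positive zero. At that point $w>3$, $w'=x/w$ and $p=2w^2/(w-1)$. Hence
\[
\big(\tfrac12xp'\big)'=(4w-p)w'=\frac{2x(w-2)}{w-1}>0\,.
\]
This is impossible, since $xp'$ is positive to the left of that point.
\end{proof}

\subsection{Estimates for slow feedback rules}
Consider $\nu_t=\kappa g(R_t)Q_t$, where $g\ge0$ is bounded and Lipschitz. Then $(q_n)$ is a Markov chain. Write $u=\kappa q$ and $z=\sqrt\kappa\,q$. During a cycle $|Q_t|\le|q|+\Xi$, so
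\begin{equation}\label{cyclebound}
\int_0^\tau|\nu_t|\dd t\le C(|u|+\kappa)\Xi^2\,,\qquad\sup_{t\le\tau}|Q_t-q|\le C(1+|u|)\Xi^2\,.
\end{equation}
Let $\mathrm e$ denote any bounded function of $(\kappa,u)$ which tends to $0$ as $(\kappa,u)\to(0,0)$. By~\eqref{cyclebound}, Lemmas~\ref{lem:cont} and~\ref{lem:identity}, and dominated convergence,
\begin{align}
\E_q\Delta&=-u\,\E_q\int_0^\tau(1-R_t)g(R_t)\dd t+O\big(\kappa(1+|u|)\big),\label{drift}\\
\E_q\Delta^2&=ms^2+\mathrm e\,(1+u^2)\,,\qquad\E_q|\Delta|^j\le C(1+|u|^j)\quad(j\le4).\label{moments}
\end{align}
We write $X\simeq X'$ if $\lim_{\kappa\to0}\limsup_{T\to\infty}|X-X'|=0$.

\begin{lemma}\label{lem:stable}
Suppose that $d_g:=\E[(1-R_\infty)g(R_\infty)]>0$ and that, for small $\kappa$ and all $q$,
\begin{equation}\label{D}
q\,\E_q\Delta\le-c\kappa q^2+C\kappa\,.
\end{equation}
Then, for every bounded Lipschitz $f\ge0$,
\[
\frac\kappa T\E\int_0^Tf(R_t)Q_t^2\dd t\simeq\frac{s^2\,\E f(R_\infty)}{2d_g}\,,\qquad\frac1T\E L_T\simeq2\lambda\eta\,.
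\]
\end{lemma}

\begin{proof}
By~\eqref{D} and~\eqref{moments}, for small $\kappa$,
\[
\E_q(q+\Delta)^4-q^4\le4q^3\E_q\Delta+C\big(q^2(1+u^2)+1+u^4\big)\le-c\kappa q^4+C/\kappa\,.
\]
By (c), $\limsup_T\A[z^4]\le C$, and $\E(q^T)^4=O(T)$ for fixed $\kappa$. Since $u=\sqrt\kappa z$, the Cauchy--Schwarz inequality gives $\A[|\mathrm e|(1+z^2)]\simeq0$. From~\eqref{cyclebound}--\eqref{moments} and Lemma~\ref{lem:cont},
\begin{align*}
\E_q(q+\Delta)^2-q^2&=-2md_gz^2+ms^2+\mathrm e\,(1+z^2)\,,\\
\kappa\,\E_q\int_0^\tau f(R_t)Q_t^2\dd t&=mz^2\,\E f(R_\infty)+\mathrm e\,(1+z^2)\,,
\end{align*}
and $\E_qL=2m\lambda\eta+\mathrm e$. Applying (c) to the first line gives $m\A[z^2]\simeq s^2/(2d_g)$. The claims follow from the other two identities and (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\begin{proof}
Here $g\equiv1$. We first show that
\begin{equation}\label{uniform}
\E_q\Delta=mu\big(\Rb(u)-1+o(1)\big)+O(\kappa)\quad\text{as }\kappa\to0,\text{ uniformly in }u\in\mathbb R.
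\end{equation}
Let $\kappa_j\to0$ and $u_j\to u$. Then $\int_0^\tau|\nu_t-u|\dd t\to0$ by~\eqref{cyclebound}, so $\E\int_0^\tau R_t\dd t\to m\Rb(u)$ by Lemma~\ref{lem:cont}. Together with~\eqref{drift} this proves~\eqref{uniform} uniformly on compact sets. For $|u|>K$ use $\E_q\Delta=\E_qZ-mu+O(\kappa(1+|u|))$. Both $\E_qZ$ and $u\Rb(u)$ are bounded, so they contribute an error of at most $C|u|/K$. Since $K$ is arbitrary, \eqref{uniform} follows.

\smallskip
\emph{Part i).} By~\eqref{uniform}, condition~\eqref{D} holds, and $d_g=1-\Rb(0)$. We have $\nu Q=\kappa Q^2$ and $k\nu^2+\phi Q^2=2\sqrt{k\phi}\,\kappa Q^2$. Now apply Lemma~\ref{lem:stable} with $f\equiv1$.

\smallskip
\emph{Part ii).} The root $u_*$ exists and is unique by Proposition~\ref{prop:R}. The function $H(u)=u(\Rb(u)-1)$ has a bounded derivative, satisfies $H(u)=-u+O(1)$, and vanishes only at $0$ and $\pm u_*$. By~\eqref{uniform} and~\eqref{moments}, for small $\kappa$,
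\[
\E_q(u+\kappa\Delta)^4-u^4\le-c\kappa u^4+C\kappa\,.
\]
Hence $\limsup_T\A[u^4]\le C$, and $\E(q^T)^4=O(T)$ for fixed $\kappa$. In particular the right side of (c) vanishes as $T\to\infty$ for test functions of at most quadratic growth.

Take $\Phi$ with $\Phi'=H$. Taylor's formula gives, uniformly in $u$,
\[
\E_q\Phi(u+\kappa\Delta)-\Phi(u)=\kappa\big[mH(u)^2+o(1)(1+u^2)\big].
\]
Therefore
\begin{equation}\label{zeros}
\A[H(u)^2]\simeq0\,.
\end{equation}

It remains to exclude the zero of $H$ at the origin. Choose $\alpha,\bar u>0$ with $\Rb\ge1+\alpha$ on $[-\bar u,\bar u]$. Put $y=\alpha\kappa q^2/s^2$ and $\Psi(q)=\frac12\log(1+y)$. Then
\[
u\Psi'(q)=\frac{\kappa y}{1+y}\,,\qquad s^2\Psi''(q)=\kappa\alpha\frac{1-y}{(1+y)^2}\,,\qquad|\Psi'|\le C\kappa^{1/2},\qquad|\Psi'''|\le C\kappa^{3/2}.
\]
As $\kappa\to0$, the ratio $\mathrm e/(1+y)$ tends to $0$ uniformly in $u$, because $y=\alpha u^2/(\kappa s^2)$. So~\eqref{uniform} and~\eqref{moments} give, uniformly in $u$,
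\[
\E_q\Psi(q+\Delta)-\Psi(q)=\kappa\big[m\Lambda+o(1)(1+u^4)\big],\qquad
\Lambda=\big(\Rb(u)-1\big)\frac y{1+y}+\frac\alpha2\,\frac{1-y}{(1+y)^2}\,.
\]
Thus $\A[\Lambda]\simeq0$. For $|u|\le\bar u$,
\[
\Lambda\ge\alpha\,\frac{2y^2+y+1}{2(1+y)^2}\ge\frac\alpha4\,,
\]
while for $|u|>\bar u$ we have $\Lambda\ge-|H(u)|/\bar u-C\kappa$. With~\eqref{zeros} this yields $\A[\one_{\{|u|\le\bar u\}}]\simeq0$.

For every $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
(|u|-u_*)^2\le\varepsilon+C_\varepsilon\big(H(u)^2+\one_{\{|u|\le\bar u\}}\big).
\]
Hence $\A[(|u|-u_*)^2]\simeq0$. Since $|\nu_t-u|\le C\kappa(1+|u|)\Xi^2$ during the cycle, the first claim follows. For the other two, note that $k\nu^2+\phi Q^2=2k\nu^2$, $\nu Q=\nu^2/\kappa$ and $0\le\E L_T\le2\mu\eta T$.

\smallskip
\emph{Part iii).} Suppose that $\Rb<1$ on $[u_1,\infty)$. Its supremum there is also less than $1$. By~\eqref{uniform} and~\eqref{moments}, $\E_q(q+\Delta)^2-q^2\le-c/\kappa$ whenever $u\ge u_1$ and $\kappa$ is small. By optional stopping, the expected number of cycles until $\kappa q_n\le u_1$ is at most $\kappa Q_0^2/c=O(1/\kappa)$. Wald's identity gives $\E\Theta=O(1/\kappa)$.

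Now suppose that $\Rb(v)>1$ for some $v\in(u_1,u_0)$. Choose $d>0$ with $v+4d<u_0\wedge v\Rb(v)$. If $\nu\ge v$ throughout a cycle, every long is at least as close to liquidation as under $\nu\equiv v$, and every short is at least as far from it. So $Z\ge Z^v$. If $v\le\nu\le v+4d$ throughout the $i$th cycle, then
\[
\Delta_i\ge\xi_i:=Z_i^v-(v+4d)\tau_i\,.
\]
The $\xi_i$ are i.i.d.\ with positive mean and an exponential moment, so $\E e^{-p\xi_i}\le1$ for some $p>0$.

During a cycle $|Q_t-qe^{-\kappa t}|\le\Xi$. Hence there is $\varepsilon>0$, independent of $\kappa$, such that any cycle with $\Xi\le\varepsilon/\kappa$ has two properties:
\begin{itemize}
\item if $|u|\le v+3d$, then $|\nu_t-u|\le d$ throughout;
\item if $u>v+3d$, then $\nu_t\ge v+2d$ throughout.
\end{itemize}
Assume that $\Xi_i\le\varepsilon/\kappa$ for all $i<n$, and that $\nu$ first drops to $v$ or below in cycle $l<n$. Let $j\le l$ be the last index with $\kappa q_j>v+3d$; it exists because $u_0>v+3d$. Then $j<l$, $\kappa q_{j+1}\ge v+2d$ and $\kappa q_l\le v+d$. In the cycles strictly between $j$ and $l$ we have $v\le\nu\le v+4d$. It follows that $\sum_{j<i<l}\xi_i\le-d/\kappa$. A union bound gives
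\[
\Prob(\Theta\le T_n)\le n\,\Prob(\Xi>\varepsilon/\kappa)+n^2e^{-pd/\kappa}\,.
\]
Also $\Prob(T_n\le mn/2)\le C/n$. Take $n=\lceil e^{c'/\kappa}\rceil$ with $c'>0$ small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cap}}
\begin{proof}
During a cycle $|Q_t-q|\le(1+v)\Xi$. If $q\ge v/\kappa+(1+v)\Xi$, then $\nu\equiv v$ in the cycle and $\Delta=\xi:=Z^v-v\tau$. Here $\E\xi=mv(\Rb(v)-1)$. By symmetry, $\E_q\Delta\to\pm\E\xi$ as $q\to\pm\infty$.

If $\Rb(v)<1$, it follows that $\E_q|q+\Delta|^3-|q|^3\le-cq^2+C$. By (c), $\A[q^2]$ is bounded as $T\to\infty$. Hence so is the time average of $\E Q_t^2$, and $J$ is finite.

Let $\Rb(v)>1$. By the strong law of large numbers,
\[
B=\inf_{n\ge0}\Big(\sum_{i<n}\xi_i-(1+v)\Xi_n\Big)>-\infty\quad\text{almost surely}.
\]
On the event $\{Q_0+B\ge v/\kappa\}$ we have $\nu\equiv v$ for ever. The probability of this event tends to $1$ as $Q_0\to\infty$, and the symmetric statement holds as $Q_0\to-\infty$.

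The chain $(q_n)$ leaves every interval $[-K,K]$ almost surely. To see this, consider the event that in a given cycle:
\begin{itemize}
\item $\tau\le1$ and only longs arrive, with total size greater than $2K+v$;
\item they all arrive before time $1/2$ and plan to leave after time $3/4$;
\item $\sigma(W_{3/4}-\min_{t\le1/2}W_t)\le-a-bv$.
\end{itemize}
This event has a positive probability which does not depend on $q$. On it all these traders are liquidated, so $\Delta>2K$.

Apply the strong Markov property at the exit time and let $K\to\infty$. Almost surely, $\nu$ is eventually equal to $v$ or eventually equal to $-v$. The strong law gives the two limits, and Fatou's lemma gives $J=-\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{proof}
\emph{Part i).} Take $g(y)=(\rho-y)_+/\sqrt{\chi_2}$. Then $(1-R_t)g(R_t)\ge0$, and $R_t=0$ until the first arrival in the cycle. So the expected integral in~\eqref{drift} is at least $g(0)/(2\mu)$, and~\eqref{D} holds. Moreover
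\[
d_g=\frac{(1-\rho)\chi_1+\chi_2}{\sqrt{\chi_2}}\,,\qquad\E g(R_\infty)=\frac{\chi_1}{\sqrt{\chi_2}}\,,\qquad\E[g(R_\infty)^2]=1\,.
\]
We have $\nu Q=\kappa g(R)Q^2$ and $k\nu^2+\phi Q^2=\sqrt{k\phi}\,\kappa(g(R)^2+1)Q^2$. Apply Lemma~\ref{lem:stable} with $f=g$ and $f=g^2+1$.

\smallskip
\emph{Part ii).} Since $\cC(\nu)<\infty$, for each small $\phi$ there is a sequence of horizons $T\to\infty$ along which $\E Q_T^2$ is bounded. We use only these horizons. Below, $o(1)$ denotes a term which vanishes when first $T\to\infty$ and then $\kappa\to0$. For a given $T$ we replace $\nu$ by $\nu\one_{[0,T]}$, so that $\E|q^T|=O(\sqrt T)$ by (b). Put
\[
U_T=\frac1{\kappa T}\E\int_0^T\nu_t^2\dd t\,,\qquad V_T=\frac\kappa T\E\int_0^TQ_t^2\dd t\,,\qquad P_T=\frac1T\E\int_0^T\nu_tQ_t\dd t\,.
\]
Then $\limsup_T(U_T+V_T)\le\cC(\nu)/\sqrt{k\phi}\le C$.

Let $I=\int_0^\tau|\nu_t|\dd t$, so that $I^2\le\Xi\int_0^\tau\nu_t^2\dd t$. The Cauchy--Schwarz inequality gives $\A[\Xi^jI]=O(\sqrt\kappa)$ for every $j\ge0$. Since $\omega_0(I)\le\omega_0(d)+C\Xi^2I/d$ for every $d>0$, we obtain
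\begin{equation}\label{close}
\A[\omega_0(I)]=o(1)\,.
\end{equation}
In particular $\E L_T/T=2\lambda\eta+o(1)$.

Fix $K\ge1$ and let $A=K/\sqrt\kappa$. Put $\psi(q)=(-A)\vee q\wedge A$ and $\Psi(q)=\int_0^q\psi(y)\dd y$.

\smallskip
\emph{Step 1: decoupling.} The function $\kappa\psi^2$ is bounded by $K^2$ and has Lipschitz constant $2K\sqrt\kappa$. Also $|Q_t-q|\le I+\Xi$, and $R^0$ in a cycle is independent of $q$. So~\eqref{close} gives, for bounded Lipschitz $f$,
\[
\A\Big[\int_0^\tau\kappa\psi(Q_t)^2f(R_t)\dd t\Big]=m\,\E f(R_\infty)\,\A[\kappa\psi(q)^2]+o(1)\,.
\]
Taking $f\equiv1$ and using (b) shows that $m\A[\kappa\psi(q)^2]\le V_T+o(1)$. Consequently $\A[\one_{\{|q|>A/2\}}]\le C/K^2+o(1)$, and
\begin{equation}\label{decouple}
\A\Big[\int_0^\tau\kappa\psi(Q_t)^2(\rho-R_t)_+^2\dd t\Big]\le\chi_2V_T+o(1)\,.
\end{equation}

\smallskip
\emph{Step 2: the variance of the inflow has to be removed by trading.} Once $A^2\ge4K$,
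\[
\Psi(q+\Delta)-\Psi(q)\ge\psi(q)\Delta+\tfrac12(\Delta^2\wedge K)\one_{\{|q|\le A/2\}}\,.
\]
Apply $\A$. The left side is $o(1)$ by (c), since $\Psi$ has linear growth. The map $y\mapsto y^2\wedge K$ is Lipschitz and $|\Delta-Z^0|\le I+\omega_0(I)$. In the last term we may therefore replace $\Delta$ by $Z^0$, which is independent of $q$. Lemma~\ref{lem:identity} and Step~1 now give
\begin{equation}\label{balance}
\A\Big[\psi(q)\int_0^\tau(1-R_t)\nu_t\dd t\Big]\ge\frac{s^2}2-\varepsilon_K+o(1)\,,
\end{equation}
where $\varepsilon_K\to0$ as $K\to\infty$.

\smallskip
\emph{Step 3: replacing $\psi(q)$ by $\psi(Q_t)$.} This changes the left side of~\eqref{balance} by at most $C\A[\Xi I\min(I+\Xi,2A)]$. Fix $B>1$. The cycles with $\Xi\le B$ contribute at most $CB^2(\kappa U_T+\A[I])=o(1)$. The remaining cycles contribute at most
\[
CA\,(\kappa U_T)^{1/2}\,\A[\Xi^3\one_{\{\Xi>B\}}]^{1/2}\le CK\,\E[\Xi^3\one_{\{\Xi>B\}}]^{1/2}.
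\]
Since $B$ is arbitrary, the change is $o(1)$.

\smallskip
\emph{Step 4: conclusion.} For a disposal strategy, $0\le\psi(Q_t)\nu_t\le Q_t\nu_t$. Also $1-R_t\le1-\rho+(\rho-R_t)_+$. By Steps~2 and~3, the Cauchy--Schwarz inequality and~\eqref{decouple},
\begin{align*}
\frac{s^2}2-\varepsilon_K&\le(1-\rho)P_T+\sqrt{\chi_2U_TV_T}+o(1)\\
&\le(1-\rho)P_T+\frac{\sqrt{\chi_2}}2(U_T+V_T)+o(1)\,.
\end{align*}
Letting $T\to\infty$, $\kappa\to0$ and $K\to\infty$, in this order, proves~\eqref{frontier}.

The last display holds for every $\rho\in(0,1]$, and $\chi_2(\rho)\le\rho^2$. Letting $\rho\to0$ shows that $P_T\ge s^2/2+o(1)$. Along our horizons $J(\nu)\le\liminf_T(rS_0\E L_T/T-bP_T)$, which gives the bound on $J$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Theorem~\ref{thm:opt}~i) with $\rho=1$ gives the upper bound. For each $\phi$ choose a disposal strategy whose cost is within $\phi$ of the infimum. This family has $\cC=O(\sqrt\phi)$, so~\eqref{frontier} with $\rho=1$ gives the lower bound.
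\end{proof}

\end{document}
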